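# Exact Signal Recovery from Compressive Measurements Lost at Unknown Positions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gaussian compressive measurements tolerate gross errors and known erasures at an additive cost. We study what happens when $D$ of $M$ measurements are dropped without a trace, so that the later ones shift. A $K$-sparse signal of length $N$ is still determined by $O(K\log(eN/K)+D)$ measurements, but efficient recovery behaves differently. Let $K_*=\min\{K,\lfloor\sqrt N\rfloor\}$ and $D\le M/2$. We give polynomial-time algorithms that, with high probability, recover a fixed signal exactly from noise-free Gaussian measurements. Up to logarithmic factors, they need $K+K_*D$ measurements for adversarial losses and $K+K_*\sqrt D$ for uniformly random losses. We prove that the terms $K_*D$ and $K_*\sqrt D$ are necessary, up to logarithmic factors, for estimators that are polynomials of polylogarithmic degree. We then show that a random gain on each row removes this barrier. For any fixed fraction of adversarial losses below one, $O(K\log(eN/K))$ such measurements allow uniform, stable, polynomial-time recovery, with constants depending on that fraction.**

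## I. Introduction

In *compressive sensing* (CS), a signal $x\in\mathbb R^N$ with at most $K$ nonzero entries is observed through $M$ linear measurements $\Phi x$. If $\Phi$ is Gaussian, then $M=O(K\log(eN/K))$ suffices for recovery by linear programming [1].

Such measurements are robust in two ways. They are *democratic*, meaning that any large known subset of them will do [2]. They also permit blind error correction: the *Justice Pursuit* (JP) program of Laska, Davenport, and Baraniuk [3] recovers $x$ exactly when some unknown measurements are arbitrarily wrong. With a suitable weight in the program, $D$ such errors cost only $O(D)$ extra measurements [4, 5].

Both properties assume that every received number can be attributed to its row of $\Phi$. Lost measurements are among the faults that motivate [3], but a loss is a sparse error only if the receiver knows where to leave a gap. If a sampler misses a trigger, or a stream carries no sequence numbers, the receiver instead obtains

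$$y_i=\langle\phi_{\pi(i)},x\rangle,\qquad i=1,\dots,m,\qquad m=M-D. \tag{1}$$

Here $\phi_j$ is the $j$th row of $\Phi$, and the *loss pattern* $\pi:[m]\to[M]$ is an unknown strictly increasing map. One early loss displaces almost every measurement, so JP cannot be applied directly.

In this paper we ask how many measurements blindness to the loss pattern costs. Write

$$K_*=\min\{K,\lfloor\sqrt N\rfloor\},\qquad L=\log(MN).$$

For $1\le D\le M/2$, our answers are as follows, with constants omitted.

| Matrix | Losses | Polynomial-time recovery once $M$ exceeds | Polylogarithmic-degree polynomials fail for $M$ below |
|---|---|---|---|
| Gaussian | adversarial | $K\log(eN/K)+K_*DL$ | $K_*D/\mathrm{poly}(L)$ |
| Gaussian | uniformly random | $(K+K_*\sqrt D)L^4$ | $K_*\sqrt D/\mathrm{poly}(L)$ |
| Gaussian with random gains | adversarial | $K\log(eN/K)+D$ | — |

The first two algorithms treat a fixed signal and noise-free measurements. The third treats all signals simultaneously and tolerates noise. When a constant fraction of the measurements is lost, the results say the following:

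1) *Adversarial losses defeat low-degree recovery from Gaussian measurements.* Polynomials of degree up to $c\sqrt{K_*}/\log M$ barely improve on the zero estimate. If $K$ is a power of $N$, no polynomial number of measurements repairs this, although $O(K\log(eN/K))$ measurements determine $x$.
2) *Random losses cost $\min\{K^2,N\}$ measurements*, up to logarithmic factors, for our algorithm, and low-degree polynomials cannot do substantially better. In particular, a signal with no sparsity at all is efficiently recoverable from $N\,\mathrm{polylog}\,N$ Gaussian measurements.
3) *Unequal row gains remove the barrier.* They restore the optimal order of measurements for any fixed loss fraction below one.

The lower bounds are unconditional, but they concern polynomial estimators. They are evidence, and not proof, that no polynomial-time algorithm does better.

Section II reviews earlier work and collects the facts we need about Gaussian matrices. Section III gives the two algorithms for Gaussian measurements, and Section IV proves the lower bounds. Section V treats random gains, and Section VI lists what remains open.

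## II. Background

### A. Earlier work

Model (1) is a case of *unlabeled sensing*, for which uniqueness is well understood [6, 7]. The closest work is that of Haghighatshoar and Caire [8]. They study order-preserving losses without sparsity, establish a restricted isometry property, and propose an alternating minimization whose alignment step is a dynamic program. We use that step below. We know of no earlier polynomial-time guarantee for a constant fraction of losses that does not need a good initial point, and of no computational lower bound for (1).

Regression with an unknown permutation and no losses is studied in [9, 10]. When few entries are displaced, it reduces to correcting sparse errors [11]. Codes for insertions and deletions over finite alphabets are built from synchronization strings [12], including linear codes [13]. Section V adapts that idea to real measurements.

### B. Gaussian matrices

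Throughout, $\Phi$ has i.i.d. $\mathcal N(0,1)$ entries, $N\ge2$, and $\Phi_T$ consists of the rows indexed by $T$. We write $\|\cdot\|$ for the Euclidean or operator norm. Constants $c,C$ may change from line to line, and are absolute unless a dependence is stated. Our algorithms know $K$, and use polynomially many arithmetic operations and one linear program.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O((MN)^{-10})$. Each proof in Section III uses $O(M^3N)$ such events. For a standard Gaussian vector $u$ and a fixed matrix $B$, the Hanson–Wright inequality [14] and Gaussian concentration give, w.o.p.,

$$|u^TBu-\operatorname{tr}B|\le C\big(\|B\|_F\sqrt L+\|B\|L\big),\qquad \|Bu\|\le\|B\|_F+C\|B\|\sqrt L. \tag{2}$$

A *matching* is a list of index pairs $(j,j')$ that is strictly increasing in both coordinates. It is *misaligned* if $j\ne j'$ in every pair. There are at most $4^M$ matchings of $[M]$ with itself. Each pair shares an index with at most two others, so any $r$ pairs include at least $r/3$ with disjoint indices.

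**Lemma 1.** *For every $\alpha\in(0,1)$ there are $c_\alpha\in(0,1)$ and $C_\alpha$ with the following property. If $s\le N$ and $M\ge C_\alpha s\log(eN/s)$, then with probability at least $1-3e^{-M/4}$, for all $s$-sparse $v,v'$:*

*(a) $\|\Phi v\|\le2\sqrt M\|v\|$;*

*(b) at most $\alpha M$ rows satisfy $|\langle\phi_j,v\rangle|<c_\alpha\|v\|$;*

*(c) in every misaligned matching, at most $\alpha M$ pairs satisfy $|\langle\phi_j,v\rangle-\langle\phi_{j'},v'\rangle|<c_\alpha\max\{\|v\|,\|v'\|\}$.*

*Proof:* The norm of an $M\times s$ Gaussian matrix exceeds $\sqrt M+\sqrt s+t$ with probability at most $e^{-t^2/2}$. Taking $t=3\sqrt M/4$ and a union bound over supports gives (a), except with probability $e^{-M/4}$.

For (c), write $c=c_\alpha$ and normalize $\max\{\|v\|,\|v'\|\}=1$. Take a net of mesh $c\sqrt\alpha/4$ in the unit ball of each support. Round $v,v'$ to net points $v_0,v_0'$ on the same supports. By (a), each rounding changes at most $\alpha M/4$ measurements by more than $c$. A violation of (c) therefore yields a misaligned matching of at least $\alpha M/2$ pairs, all satisfying

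$$|\langle\phi_j,v_0\rangle-\langle\phi_{j'},v_0'\rangle|\le3c.$$

Each difference is Gaussian with standard deviation at least $1/2$, and pairs with disjoint indices are independent. For fixed $v_0,v_0'$, such a matching thus exists with probability at most $4^M(5c)^{\alpha M/6}$, which is at most $e^{-2M}$ for small $c$. There are at most $e^M$ pairs of net points when $C_\alpha$ is large. This proves (c). The same argument with single rows in place of pairs proves (b). ∎

When we take $s$ to be a constant multiple of $K$, we cap it at $N$. The hypothesis then follows from $M\ge CK\log(eN/K)$.

**Corollary 1.** *Let $\delta<1$, $D\le\delta M$, and $M\ge C(\delta)K\log(eN/K)$. With probability at least $1-3e^{-M/4}$, every $y$ arises in (1) from at most one $K$-sparse signal.*

*Proof:* Take $\alpha=(1-\delta)/3$ and $s=2K$. Suppose that $x\neq x'$ give the same $y$ through patterns $\pi,\pi'$. By (b) applied to $x-x'$, at most $\alpha M$ indices have $\pi(i)=\pi'(i)$. By (c), at most $\alpha M$ have $\pi(i)\ne\pi'(i)$. This contradicts $m\ge3\alpha M$. ∎

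All of our decoders first align most of the received values with their rows. Given the aligned values $b$ on a set of rows $T$, they finish with the weighted JP program

$$\widehat x\in\arg\min_z\ \frac{\theta M}{\sqrt K}\|z\|_1+\|b-\Phi_Tz\|_1. \tag{3}$$

The next lemma is a variant of results in [4, 5]. We prove it because we need it uniformly in $T$.

**Lemma 2.** *For every $\beta\in(0,1]$ there are $\theta,\eta\in(0,\beta)$ and $C_\beta$ with the following property. If $M\ge C_\beta K\log(eN/K)$, then with probability at least $1-3e^{-M/4}$, whenever $|T|\ge\beta M$, $x$ is $K$-sparse, and $b=\Phi_Tx+e+n$ with $\|e\|_0\le\eta M$, every solution of (3) satisfies*

$$\|\widehat x-x\|\le C_\beta\|n\|_1/M.$$

*Proof:* Put $\gamma=\beta c_{\beta/2}/2$, $\theta=\gamma/8$, and $\eta=(\gamma/16)^2$. Apply Lemma 1 with $\alpha=\beta/2$ and $s=\lceil16K/\theta^2\rceil$.

Let $v=\widehat x-x$ and $\tau=\theta\|v\|_1/(4\sqrt K)$. Sort the entries of $v$ by magnitude into blocks of size $s$. The norms of the blocks after the first sum to at most $\tau$. With $E=\operatorname{supp}e$, parts (a) and (b) give

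$$\|\Phi_Tv\|_1\ge\gamma M\|v\|-3M\tau,\qquad 2\|\Phi_Ev\|_1\le\tfrac\gamma4M(\|v\|+\tau).$$

Comparing the objective at $\widehat x$ and at $x$, we obtain

$$\begin{aligned}0&\ge\frac{\theta M}{\sqrt K}\big(\|v\|_1-2\sqrt K\|v\|\big)+\|\Phi_Tv\|_1-2\|\Phi_Ev\|_1-2\|n\|_1\\&\ge\tfrac\gamma2M\|v\|-2\|n\|_1,\end{aligned}$$

which is the claim. ∎

## III. Exact recovery from Gaussian measurements

Both algorithms in this section commute with rescaling $y$, and return zero if $y=0$. We therefore assume that $\|x\|=1$ and write $u=\Phi x$. The vector $u$ is standard Gaussian, and it is independent of the components of the rows orthogonal to $x$.

### A. Adversarial losses

A run of consecutive measurements can be located long before it is large enough to determine $x$. Let $\|v\|_*$ be the Euclidean norm of the $K$ largest entries of $v$ if $K\le\sqrt N$, and let $\|v\|_*=\|v\|$ otherwise. Put $\ell=\lceil C_0K_*L\rceil$ for a large constant $C_0$. The algorithm is as follows.

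1) Cut $y$ into consecutive blocks of length $\ell$, discarding the remainder. Initialize $b=0\in\mathbb R^M$.
2) For each block $w$, find the interval $J$ of $\ell$ rows that maximizes $\|\Phi_J^Tw\|_*$. Overwrite $b_J$ with $w$.
3) Solve (3) with $T=[M]$.

**Theorem 1.** *Fix a $K$-sparse $x$, let $D\ge1$, and suppose that*

$$M\ge C\big(K\log(eN/K)+K_*DL\big).$$

*With probability at least $1-1/(MN)$, the algorithm returns $x$ for every pattern of at most $D$ losses. The pattern may depend on $\Phi$ and $x$.*

*Proof:* For any two intervals $J,J_0$ of $\ell$ rows,

$$\frac{\Phi_J^Tu_{J_0}}{\|u_{J_0}\|}=ax+\xi,\qquad a=\frac{\langle u_J,u_{J_0}\rangle}{\|u_{J_0}\|},$$

where, given $u$, the vector $\xi$ is standard Gaussian in $x^\perp$.

By (2), w.o.p. $\|u_{J_0}\|^2\ge\ell/2$, so $a^2\ge\ell/2$ when $J=J_0$. When $J\ne J_0$, the product $\langle u_J,u_{J_0}\rangle$ is a quadratic form in $u$ with trace zero, Frobenius norm $\sqrt\ell$, and operator norm one. Hence $a^2\le CL$ w.o.p.

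If $K\le\sqrt N$, then w.o.p. $\|\xi\|_*\le\sqrt K\|\xi\|_\infty\le C\sqrt{KL}$, while $\|x\|_*=1$. If $K>\sqrt N$, then $\|ax+\xi\|^2=a^2+\|\xi\|^2$, and w.o.p. $\|\xi\|^2$ is within $C\sqrt NL$ of $N-1$. In both cases, for large $C_0$, the unique maximizer for the block $u_{J_0}$ is $J=J_0$. A union bound gives this for all $J_0$ simultaneously.

At most $D$ blocks of $y$ straddle a loss. Every other block equals some $u_{J_0}$ and is placed correctly. So $b$ can differ from $u$ only on lost rows, on the discarded remainder, and on the true and assigned positions of the straddling blocks. These amount to at most $D+\ell+2D\ell\le\eta M$ rows, and Lemma 2 with $\beta=1$ applies. ∎

### B. Random losses

Now let the $D\le M/2$ lost rows be a uniformly random set, independent of $\Phi$, and put $\delta=D/M$. Unbroken runs may be far too short to locate. However, the position of each measurement is known in advance to within about $\sqrt D$.

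Correlating each row with all of its plausible values gives a rough estimate of $x$, which is enough when $K\le\sqrt N$. For larger $K$ this estimate may be almost orthogonal to $x$. We show that it still suffices to halve the uncertainty in the positions. That improves the estimate, and we repeat.

Let $H=AL$ for a large constant $A$. Put $R=\lceil\log_2M\rceil$ and $P=\lfloor M/(R+1)\rfloor$. Divide the first $(R+1)P$ rows into *segments* $0,\dots,R$ of $P$ consecutive rows. Define

$$W_0=\sqrt{DH}+H^2,\qquad W_r=\max\{2^{-r}W_0,H^2\},\qquad \ell_r=\min\Big\{P,\Big\lfloor\frac{W_r^2}{\delta H}\Big\rfloor\Big\}.$$

Cut segment $r$ into $\lfloor P/\ell_r\rfloor$ *windows* of $\ell_r$ consecutive rows. These cover $P_r\ge P/2$ rows. Since $\ell_0=P$, segment $0$ is a single window.

For a window $J=\{j_0+1,\dots,j_0+\ell_r\}$, an offset $p\in\{0,\dots,m\}$, and a width $V$, define the *template* $t(J,p,V)\in\mathbb R^J$ by

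$$t_j=\sum_{i\,:\ |i-p-(1-\delta)(j-j_0)|\le V}y_i.$$

The algorithm performs Steps 1 and 2 for $r=0$ alone if $K\le\sqrt N$, and for $r=0,\dots,R$ otherwise. It then performs Steps 3 and 4.

1) If $r=0$, set $p_J=0$. Otherwise, for each window $J$ of segment $r$, let $p_J$ maximize $\langle t(J,p,W_r),\Phi_Jx_{r-1}\rangle$ over $p$.
2) Summing over the windows of segment $r$, set
$$v_r=\frac1{(1-\delta)P_r}\sum_J\Phi_J^T\,t(J,p_J,3W_r),\qquad x_r=\frac{v_r}{\|v_r\|}.$$
3) Let $\widetilde x$ retain the $K$ largest entries of the last $v_r$. By dynamic programming, find an increasing map $\widehat\pi$ that minimizes $\sum_i|y_i-\langle\phi_{\widehat\pi(i)},\widetilde x\rangle|$.
4) Solve (3) with $T=\widehat\pi([m])$ and $b_{\widehat\pi(i)}=y_i$.

**Theorem 2.** *Fix a $K$-sparse $x$, let $1\le D\le M/2$, and let the losses be uniformly random. If*

$$M\ge CL^4\big(K+K_*\sqrt D\big),$$

*then the algorithm returns $x$ with probability at least $1-1/(MN)$.*

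*Proof:* The constants in this proof do not depend on $A$. We choose the constant in the theorem after $A$, so that $P\ge4H^3(K+K_*\sqrt D)$. Since $W_0\le2H^2\sqrt D$, we then have $W_R=H^2$ and

$$\ell_r\ge HW_r\quad\text{for all }r. \tag{4}$$

*Templates.* Let $\iota(j)$ count the survivors among the first $j$ rows. Thus a surviving row $j$ has $u_j=y_{\iota(j)}$. Bernstein's inequality holds for sampling without replacement [15]. It shows that w.o.p., for each window of segment $r$ and each $j$ in that window,

$$|\iota(j)-\iota(j_0)-(1-\delta)(j-j_0)|\le C\big(\sqrt{\delta\ell_rL}+L\big)\le W_r. \tag{5}$$

Condition on such a pattern, and abbreviate $\ell=\ell_r$ and $W=W_r$. A template of width $V\in\{W,3W\}$ has the form $t=Bu$, where $B$ is a zero-one matrix with row sums at most $7W$ and column sums at most $13W$. Hence $\|B\|\le10W$ and $\|B\|_F^2\le7\ell W$. Let $\chi$ count the surviving rows $j\in J$ whose own value appears in the sum $t_j$. By (2) and (4), w.o.p. every template satisfies

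$$|\langle t,u_J\rangle-\chi|\le C\sqrt{\ell WL},\qquad\|t\|^2\le C\ell W. \tag{6}$$

By (5), $\chi$ counts all survivors in $J$ in two cases:

- $V=W$ and $p=\iota(j_0)$;
- $V=3W$ and $|p-\iota(j_0)|\le2W$.

In these cases $|\chi-(1-\delta)\ell|\le W$, so $\chi\ge\ell/4$. On the other hand, $\chi=0$ if $V=W$ and $|p-\iota(j_0)|>2W$.

*Induction.* We claim that $v_r=x+a_r+b_r$, where

$$\|a_r\|\le C/\sqrt A,\qquad b_r\perp x,\qquad\|b_r\|_\infty\le C\sqrt{W_rL/P}. \tag{7}$$

For large $A$, this implies that $\mu_r=\langle x_r,x\rangle$ is positive and that

$$\mu_r^2\ge c\min\{1,\ P/(NW_rL)\}. \tag{8}$$

Let $r\ge1$, so that $K>\sqrt N$ and $P\ge2H^3\sqrt{ND}$. We first check that

$$P\ell_r\ge NH^2W_r^2.$$

If $\ell_r=P$, this follows from $W_r\le2H^2\sqrt D$. Otherwise $\ell_r\ge W_r^2/(2\delta H)\ge PW_r^2/(2DH)$, and it follows again. Combining this bound with (4), with (8) for $r-1$, and with $W_{r-1}\le2W_r$, we get

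$$\mu_{r-1}^2\ell\ge cAWL. \tag{9}$$

Write $x_{r-1}=\mu_{r-1}x+\sqrt{1-\mu_{r-1}^2}\,x'$, with $x'$ a unit vector orthogonal to $x$. The vector $x'$ depends only on $u$, $\pi$, and the earlier segments. Given these, the numbers $\zeta_j=\langle\phi_j,x'\rangle$ in segment $r$ are independent standard Gaussians. Hence w.o.p. every template of this segment satisfies

$$|\langle t,\zeta_J\rangle|\le C\sqrt{\ell WL}. \tag{10}$$

By (6) and (10), the score in Step 1 is within $C\sqrt{\ell WL}$ of $\mu_{r-1}\chi$. For large $A$, (9) shows that $p=\iota(j_0)$ beats every offset with $\chi=0$. Thus $|p_J-\iota(j_0)|\le2W$ in every window. This also holds for $r=0$, where $j_0=p_J=0$.

We now decompose $v_r$. By (4) and (6), its component along $x$ is within $C/\sqrt A$ of one. By (4) and (10), its component along $x'$ is at most $C/\sqrt A$; this component is absent when $r=0$. These two deviations form $a_r$.

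The offsets $p_J$ do not depend on the components of the current rows orthogonal to both $x$ and $x'$. The remaining part $b_r$ is therefore conditionally a centered Gaussian vector. By (6), each of its coordinates has variance at most $CW/P$. This proves (7) w.o.p.

*Exact recovery.* At the last stage $KW_rL/P\le1/A$, whether that stage is $0$ or $R$. Let $S$ be the union of the supports of $x$ and $\widetilde x$. Then (7) gives

$$\|\widetilde x-x\|\le2\|(v_r-x)_S\|\le C/\sqrt A.$$

Take $\eta$ from Lemma 2 with $\beta=1/2$, and apply Lemma 1 with $\alpha=\eta/2$ and $s=2K$. In Step 3 the true pattern has cost at most $2M\|\widetilde x-x\|$, and hence so does $\widehat\pi$. The pairs $(\pi(i),\widehat\pi(i))$ with $\pi(i)\neq\widehat\pi(i)$ form a misaligned matching. By Lemma 1(c), all but $\alpha M$ of them cost at least $c_\alpha$ each. Their number is thus at most

$$\alpha M+2M\|\widetilde x-x\|/c_\alpha\le\eta M$$

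for large $A$. Lemma 2 now shows that Step 4 returns $x$. ∎

For $D$ proportional to $M$, the hypothesis of Theorem 2 holds once $M\ge CL^8\min\{K^2,N\}$.

## IV. Limits of low-degree recovery

We now show that the terms $K_*D$ and $K_*\sqrt D$ cannot be substantially reduced by polynomial estimators. This is a standard restricted model of computation for recovery problems [16]. Our Hermite calculation resembles those used for single-index models [17]. The feature specific to (1) is that order preservation reduces everything to one statistic: the number of coincidences

$$Z=\#\{i:\pi(i)=\pi'(i)\}$$

between two independent loss patterns.

We first bound $Z$. The adversarial pattern below contains bursts at every time scale. It follows the idea of *unpredictable paths* [18, 19], which were used for detection lower bounds in [20].

**Lemma 3.** *Let $1\le D\le M/2$. We have $\mathbb E\binom Zr\le G^r$ for every $r\ge0$ in each of the following cases:*

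*(a) a suitable distribution on patterns of $D$ losses, with $G=CM\log^2M/D$;*

*(b) the uniform distribution on such patterns, with $G=CM/\sqrt D$.*

*Proof:* (a) Let $R=\lfloor\log_2m\rfloor+1$. For $0\le k<R$, put

$$w_k=\Big\lfloor\frac{2^kD}{2mR}\Big\rfloor,\qquad b_k(i)=\Big\lfloor\frac{i-1}{2^k}\Big\rfloor.$$

Draw independent variables $U_{k,b}$ uniformly from $\{0,\dots,w_k\}$, and set

$$\pi(i)=i+\sum_{k=0}^{R-1}\big(w_kb_k(i)+U_{k,b_k(i)}\big).$$

Each summand is nondecreasing in $i$. The sum is at most $\sum_kw_k\lceil m/2^k\rceil\le D$. So $\pi$ is an increasing map from $[m]$ to $[M]$.

Fix $0=i_0<i_1<\dots<i_r\le m$. If $k=\lfloor\log_2(i_a-i_{a-1})\rfloor$, then $U_{k,b_k(i_a)}$ does not appear in $\pi(i_1),\dots,\pi(i_{a-1})$. Given all the other variables, it produces a coincidence at $i_a$ with probability at most $1/(w_k+1)$. Multiplying these bounds and summing over the gaps gives

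$$\mathbb E\binom Zr\le\Big(\sum_{k=0}^{R-1}\frac{2^k}{w_k+1}\Big)^r\le\Big(\frac{2mR^2}D\Big)^r.$$

(b) Let $S_j$ and $S_j'$ count the losses among the first $j$ rows in the two patterns. Then $Z\le\#\{j\in[M]:S_j=S_j'\}$.

A uniform pattern consists of independent losses of probability $\delta=D/M$, conditioned on their total being $D$. By Stirling's formula, this total has probability at least $c/\sqrt D$. Moreover, every atom of a $\mathrm{Binomial}(\ell,\delta)$ variable has mass at most $C/\sqrt{\delta(\ell+1)}$.

Let $j_1<\dots<j_r$ cut $[M]$ into pieces of lengths $\ell_0,\dots,\ell_r\geq 0$. Conditioning on the second pattern, the probability that $S$ and $S'$ agree at all of these points is at most

$$C\sqrt D\prod_{a=0}^r\frac C{\sqrt{\delta(\ell_a+1)}}.$$

The longest piece has length at least $M/(r+1)$, so its factor is at most $C\sqrt{(r+1)/D}$. Summing over its index and over the other $r$ lengths gives

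$$\mathbb E\binom Zr\le C(r+1)^{3/2}\big(C\sqrt{M/\delta}\big)^r.$$

For $r\ge1$ this is at most $(CM/\sqrt D)^r$, after enlarging $C$. ∎

Next we specify the signal. Take $K_*$ disjoint groups of $\lfloor N/K_*\rfloor$ coordinates, and choose one coordinate uniformly from each group. Give the chosen coordinates independent values uniform on $[-2,-1]\cup[1,2]$, and normalize so that $\|x\|=1$. The amplitudes are continuous because lattice reduction can recover discrete signals from a single exact measurement [21].

Let $\rho=\langle x,x'\rangle$ for two independent draws. Then $|\rho|\le4X/K_*$, where $X$ counts the common support coordinates. The variable $X$ is binomial with mean at most one, so its factorial moments are at most one. Its $t$th moment is therefore at most the $t$th Bell number, which is at most $t^t$. Hence

$$\mathbb E|\rho|^t\le(4t/K_*)^t. \tag{11}$$

**Theorem 3.** *Let $1\le D\le M/2$. Draw $x$ as above, $\pi$ as in Lemma 3, and a Gaussian $\Phi$, all independently, and let $y$ be given by (1). For a suitable absolute constant $C$, put*

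$$\omega=\frac{CM\log^2M}{K_*D}\ \text{ in case (a)},\qquad\omega=\frac{CM}{K_*\sqrt D}\ \text{ in case (b)}.$$

*If every coordinate of $f(\Phi,y)\in\mathbb R^N$ is a polynomial of degree at most $d$, where $1\le d\le1/(20\sqrt\omega)$, then*

$$\mathbb E\|f(\Phi,y)-x\|^2\ge1-2\omega.$$

*Proof:* Choose $C$ so that $\omega\ge4(1+G)/K_*$. Let $\mathbb Q$ be the law under which $\Phi$ and $y$ are independent and standard Gaussian. Write $\langle\cdot,\cdot\rangle_{\mathbb Q}$ and $\|\cdot\|_p$ for its inner product and $L^p$ norms. A plain $\mathbb E$ refers to the model in the theorem.

*Expansion.* Let $h_k$ be the orthonormal Hermite polynomials. For $t\geq0$, define

$$\Psi^{(t)}_{x,\pi}=\sum_{b\in\mathbb N^m,\ |b|=t}\ \prod_{i=1}^mh_{b_i}(y_i)\,h_{b_i}(\langle\phi_{\pi(i)},x\rangle).$$

Under $\mathbb Q$, this polynomial lies in the Gaussian chaos of degree $2t$. Expand any polynomial $g(\Phi,y)$ in Hermite polynomials of $y$, and substitute (1). This gives

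$$\mathbb E[g\mid x,\pi]=\sum_{t\ge0}\langle g,\Psi^{(t)}_{x,\pi}\rangle_{\mathbb Q}. \tag{12}$$

Consider the inner product of $\Psi^{(t)}_{x,\pi}$ and $\Psi^{(t)}_{x',\pi'}$. Integration over $y$ leaves only terms that have the same $b$ in both factors. Integration over $\Phi$ then gives zero unless $\pi(\operatorname{supp}b)=\pi'(\operatorname{supp}b)$. Both maps are increasing, so this equality forces $\pi=\pi'$ on $\operatorname{supp}b$. Each such term equals $\rho^t$. Thus the inner product is $\rho^t\nu_t$, where $\nu_t$ counts the vectors $b$ with $|b|=t$ that are supported on the $Z$ coincidences. By Lemma 3,

$$\mathbb E\nu_t\le\mathbb E\binom{Z+t}t=\sum_{r=0}^t\binom tr\mathbb E\binom Zr\le(1+G)^t.$$

Average over $x$ and $\pi$ to define $\Psi^{(t)}=\mathbb E_{x,\pi}\Psi^{(t)}_{x,\pi}$ and the vector $\Xi^{(t)}=\mathbb E_{x,\pi}[x\Psi^{(t)}_{x,\pi}]$. Using (11), we obtain

$$\begin{aligned}\|\Psi^{(t)}\|_2^2&=\mathbb E\rho^t\,\mathbb E\nu_t\le(t\omega)^t,\\ \|\Xi^{(t)}\|_2^2&=\mathbb E\rho^{t+1}\,\mathbb E\nu_t\le((t+1)\omega)^{t+1}.\end{aligned} \tag{13}$$

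*Correlation with the signal.* By (12), $\mathbb E\langle f,x\rangle=\sum_{2t\le d}\langle f,\Xi^{(t)}\rangle_{\mathbb Q}$. The $\Xi^{(t)}$ are mutually orthogonal. Also, $(t+1)\omega\le2d\omega\le1/200$ throughout this sum. Hence (13) gives

$$(\mathbb E\langle f,x\rangle)^2\le\|f\|_2^2\,\omega\sum_{s\ge1}s\,200^{1-s}\le1.1\,\omega\|f\|_2^2. \tag{14}$$

*Change of measure.* It remains to compare $\|f\|_2^2$ with $\mathbb E\|f\|^2$. Gaussian hypercontractivity states that a polynomial $g$ of degree at most $k$ satisfies $\|g\|_p\le(p-1)^{k/2}\|g\|_2$ for $p\ge2$ [22].

Let $g$ be a coordinate of $f$, and let $1\le t\le d$. Apply Hölder's inequality with exponents $1+t/(2d)$ and $1+2d/t$, followed by hypercontractivity and (13). We get

$$\begin{aligned}|\langle g^2,\Psi^{(t)}\rangle_{\mathbb Q}|&\le(1+t/d)^d\,\|g\|_2^2\,(2d/t)^t\,(t\omega)^{t/2}\\&\le(2ed\sqrt\omega)^t\|g\|_2^2.\end{aligned}$$

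Since $2ed\sqrt\omega\le e/10$, these bounds sum over $t\ge1$ to less than $0.4\|g\|_2^2$. Also $\Psi^{(0)}=1$. Applying (12) to $g^2$ and summing over coordinates therefore yields $\mathbb E\|f\|^2\ge0.6\|f\|_2^2$.

Together with (14), this gives, for $f\neq0$,

$$\mathbb E\|f-x\|^2\ge1-\frac{(\mathbb E\langle f,x\rangle)^2}{\mathbb E\|f\|^2}\ge1-2\omega.\qquad∎$$

The zero estimate has error one. Thus, when $M$ is below $K_*D$ or $K_*\sqrt D$, respectively, by a sufficiently large polylogarithmic factor, polynomials of any given polylogarithmic degree recover essentially nothing.

In case (a) with $D=\delta M$, we have $\omega=C\log^2M/(\delta K_*)$. Taking more measurements does not weaken this bound except through the logarithm. Note also that the adversary in case (a) sees neither $\Phi$ nor $x$.

## V. Exact recovery with random gains

In Section IV the law of $y$ is the same for every loss pattern, because all rows are identically distributed. We now break this symmetry. Draw $\sigma_1,\dots,\sigma_M$ independently and uniformly from $\{0,\dots,q-1\}$, independently of $\Phi$, and measure with

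$$\widetilde\Phi=\operatorname{diag}(g)\,\Phi,\qquad g_j=\Lambda^{-\sigma_j}.$$

Here $q$ and $\Lambda>1$ are constants, and the decoder knows $\widetilde\Phi$ and the gains. The magnitudes of the measurements now carry a synchronization string.

The use of a string with no long misaligned self-matching is due to Haeupler and Shahrasbi [12]. Linear codes over finite fields can carry such a string in runs of zeros [13]. In our setting it must be read through the unknown factors $\langle\phi_j,x\rangle$, at an unknown overall scale, and in noise.

Fix a loss fraction $\delta<1$ and put $\beta=(1-\delta)/2$. The decoder uses a further constant $\Gamma$.

1) Over all scales $t>0$, find a largest matching between received positions $i$ and rows $j$ in which every pair satisfies $t\le|y_i|/g_j\le\Gamma t$.
2) If the matching has fewer than $\beta M$ pairs, return zero. Otherwise let $T$ be the set of matched rows, set $b_j=y_i/g_j$, and solve (3) with sparsity parameter $\min\{2K,N\}$.

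In Step 1 it suffices to try the nonzero ratios $|y_i|/g_j$ as values of $t$. Each trial is a longest-common-subsequence computation.

**Theorem 4.** *For every $\delta\in(0,1)$ there are positive constants $q,\Lambda,\Gamma,\alpha,C$, depending only on $\delta$, with the following property. If $M\ge CK\log(eN/K)$, then with probability at least $1-7e^{-M/4}$ the statement below holds simultaneously for all $x\in\mathbb R^N$ and $n\in\mathbb R^M$.*

*Suppose that $y$ is obtained from $\widetilde\Phi x+n$ by deleting at most $\delta M$ entries and inserting at most $\alpha M$ arbitrary values at arbitrary positions. Then the decoder's output satisfies*

$$\|\widehat x-x\|\le C\Big(\frac{\|x-x_K\|_1}{\sqrt K}+\frac{\|n\|_1}M\Big), \tag{15}$$

*where $x_K$ retains the $K$ largest entries of $x$. In particular, recovery is exact if $x$ is $K$-sparse and $n=0$.*

*Proof:* Take $\eta$ from Lemma 2 for this $\beta$, and set

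$$\alpha=\eta/5,\qquad\Gamma=\frac6{c_\alpha\sqrt\alpha},\qquad\Lambda=2\Gamma^2,\qquad q=\lceil e^{9/\alpha}\rceil.$$

Assume the conclusions of Lemmas 1 and 2 for sparsity $2K$.

We also need a property of the gains: for every integer $k$, each misaligned matching has fewer than $\alpha M$ pairs with $\sigma_{j'}-\sigma_j=k$. Pairs with disjoint indices are independent, so this property fails with probability at most

$$2q\cdot4^Mq^{-\alpha M/3}\le e^{-M},$$

provided that $C$ is large.

*Reduction to sparse signals.* Split $x-x_{2K}$ into sorted blocks of size $K$. Their norms sum to at most $\|x-x_K\|_1/\sqrt K$. By Lemma 1(a),

$$\|\widetilde\Phi(x-x_{2K})\|_1\le2M\|x-x_K\|_1/\sqrt K.$$

We may therefore absorb this tail into $n$. It remains to prove that $\|\widehat x-x\|\le C\|n\|_1/M$ for $2K$-sparse $x$. Put $C_1=2\Lambda^q/(\alpha c_\alpha)$.

*Case 1: $\|x\|>C_1\|n\|_1/M$.* Call row $j$ *regular* if

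$$c_\alpha\|x\|\le|\langle\phi_j,x\rangle|\le\frac{2\|x\|}{\sqrt\alpha}\qquad\text{and}\qquad\frac{|n_j|}{g_j}\le\frac{c_\alpha\|x\|}2.$$

By Lemma 1(a,b) and Markov's inequality, at most $3\alpha M$ rows are not regular. With $t_0=c_\alpha\|x\|/2$, every regular row satisfies

$$t_0\le|(\widetilde\Phi x+n)_j|/g_j\le\Gamma t_0.$$

At least $(2\beta-3\alpha)M\ge\beta M$ regular rows survive. So the matching found in Step 1 has at least $\beta M$ pairs. Let $t$ be its scale.

Suppose that a value originating in a regular row $j$ is matched to row $j'$. Then

$$g_{j'}/g_j\in\big[t_0/(\Gamma t),\ \Gamma t_0/t\big].$$

Since $\Lambda>\Gamma^2$, this interval contains at most one integer power of $\Lambda$. Hence $\sigma_{j'}-\sigma_j$ is the same for all such pairs. Those with $j\neq j'$ form a misaligned matching, so there are fewer than $\alpha M$ of them.

Adding the irregular rows and the insertions, at most $5\alpha M=\eta M$ matched values are wrongly placed. Every other matched value satisfies $b_j=\langle\phi_j,x\rangle+n_j/g_j$. Lemma 2 now gives the bound.

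*Case 2: $\|x\|\le C_1\|n\|_1/M$.* It suffices to show that $\|\widehat x\|\le C\|n\|_1/M$. This is clear if the decoder returns zero. Otherwise, apply Lemma 2 to the zero signal, with the inserted values as the sparse error. The remaining entries of $b$ have $\ell_1$ norm at most

$$\Lambda^q(2M\|x\|+\|n\|_1)\le C\|n\|_1,$$

which completes the proof. ∎

A corrupted measurement is one deletion followed by one insertion, so Theorem 4 also covers the sparse gross errors of [3], in the canonical basis and up to a small constant fraction. The order of $M$ is optimal, since (15) requires $\Omega(K\log(eN/K))$ measurements even when nothing is lost [23, Ch. 11].

## VI. Discussion

For Gaussian measurements, losses at unknown positions differ sharply from errors at unknown positions. Both have an additive cost for uniqueness. For our algorithms, however, adversarial losses cost about $K_*D$ measurements and random losses about $K_*\sqrt D$, and low-degree polynomials cannot do substantially better. Random row gains restore the additive cost. The statistical sameness of the rows, which makes Gaussian measurements democratic, is also what hides the loss pattern.

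Several questions remain. Theorem 3 does not cover all polynomial-time algorithms, and a reduction from a standard average-case assumption would strengthen it. Theorems 1 and 2 treat a fixed signal without noise, and logarithmic factors separate them from Theorem 3. The constants in Theorem 4, including the range of the gains, are very large, and we have not tried to optimize them. It would be useful to know how large a loss fraction can be corrected with a given small range of gains, and whether similar results hold for structured measurement systems.
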